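# Heterogeneous Service Placement in Edge Clouds without Computation Contention: A 0.5557-Approximation and Hardness at 0.57

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cloud can serve a data-intensive application only if it stores a replica of the service. We study the problem of Farhadi et al., which is to place replicas and schedule requests so as to maximize the served rate under storage, communication, computation, and budget constraints. Their greedy guarantee is at most 1/3 and tends to zero as replica sizes or costs spread out. It requires equal communication demands, together with either ample computation capacity or room for only one replica per cloud. For ample computation capacity, we give a randomized polynomial-time algorithm with expected ratio 0.5557, for arbitrary sizes, costs, and communication demands. We prove that ratio 0.57 is NP-hard in the same case. A reduction to known tools further gives $1-1/e-\varepsilon$ with one replica per cloud, and 0.468 with no condition. All constraints are met exactly. The running times are polynomials of very high degree.**

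***Index Terms*—Mobile edge computing, service placement, randomized rounding, hardness of approximation.**

## I. Introduction

*Mobile edge computing* moves applications such as video analytics to small server clusters near their users. Each of these *edge clouds* can store only some of the services, and copying a service to it has a cost. An operator must therefore decide where to put replicas (*service placement*) and where to send requests (*request scheduling*).

He et al. [2] studied the two decisions jointly for homogeneous services. Farhadi et al. [1] allowed heterogeneous services and added a placement budget. Their main theorem gives the greedy algorithm a ratio of $1/(1+p)$, where $p\ge2$ grows with the spread of sizes and costs, under conditions that make the objective submodular. In related models, [3] obtains $(1-1/e)/4$ with storage constraints only, and [4] obtains guarantees that allow capacity violations.

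Even with ample computation, the problem contains *maximum coverage with group budgets* [5], for which the greedy algorithm achieves $1/5$ [6]. The ratio $1-1/e-\varepsilon$ for submodular multiple knapsack [7] does not apply, because the value of a replica depends on which cloud holds it. The strongest applicable technique that we know optimizes each cloud by an $\alpha$-approximate subroutine and combines the clouds by continuous greedy, giving $1-e^{-\alpha}$ [8], [9]. With $\alpha$ close to $1-1/e$ [10], this is about 0.468. A recent configuration LP for coverage with unrelated knapsacks [11] also calls an approximate subroutine for each knapsack.

Such methods lose once inside each cloud and again across clouds. In this work, we show that part of the inner loss can be avoided by letting a cloud hold small replicas from many fractional solutions at once. We also show that most of the remaining loss is unavoidable.

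### A. Summary of Contributions

1) We prove that ratio 0.57 is NP-hard, even with ample computation and equal communication demands (Theorem 1). In particular, $1-1/e$ is out of reach under the conditions of [1] unless P = NP.

2) With ample computation, we achieve expected ratio 0.5557 for arbitrary sizes, costs, and communication demands (Theorem 2).

3) We reduce the general problem to submodular maximization through computation quotas. Known tools then give $1-1/e-\varepsilon$ when each cloud fits at most one replica, and 0.468 in general (Theorem 3). Hence every instance covered by [1, Theorem 3] admits ratio 0.5557.

## II. Problem Formulation

### A. System Model

We use the model of [1], with edge clouds $N$ and services $L$. Cloud $n$ has storage, communication, and computation capacities $R_n$, $K_n$, and $W_n$. A replica of service $l$ has size $r_l\ge0$ and costs $c_{lm}\ge0$ at cloud $m$. The budget is $B$.

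Requests for $l$ arrive at $n$ at rate $\lambda_{ln}$. Each uses bandwidth $\kappa_l>0$ at $n$ and computation $\omega_l>0$ at the cloud that serves it. Cloud $m$ is permitted to serve them if $a_{lnm}=1$, and not if $a_{lnm}=0$.

### B. Underlying Optimization Problem

With placement variables $x_{lm}\in\{0,1\}$ and scheduling variables $y_{lnm}\ge0$, the problem is

$$
\begin{aligned}
\max\ &\textstyle\sum_{l,n,m}\lambda_{ln}y_{lnm}\\
\text{s.t. }&\textstyle\sum_m y_{lnm}\le1,\qquad y_{lnm}\le a_{lnm}x_{lm},\\
&\textstyle\sum_{l,m}\kappa_l\lambda_{ln}y_{lnm}\le K_n,\qquad \sum_{l,n}\omega_l\lambda_{ln}y_{lnm}\le W_m,\\
&\textstyle\sum_l r_lx_{lm}\le R_m,\qquad \sum_{l,m}c_{lm}x_{lm}\le B,
\end{aligned}\tag{1}
$$

for all values of the free indices. Let OPT be its value, and let $\Omega(S)$ be the optimal served rate under a placement $S\subseteq L\times N$. Computation is *ample* if

$$W_m\ge\textstyle\sum_{l,n}\omega_l\lambda_{ln}\quad\text{for all }m\in N.\tag{2}$$

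We set $a_{lnm}=0$ whenever $r_l>R_m$ or $c_{lm}>B$. We write $r(\cdot)$ and $c(\cdot)$ for total size and cost, and $h(Y\mid X)=h(X\cup Y)-h(X)$.

*Discussion:* Theorem 3 of [1] assumes $\kappa_l\equiv\kappa$ and either (2) or $\lfloor R_n/r_l\rfloor\le1$ for all $l,n$. Its parameter is $p=\lceil c_{\max}/c_{\min}\rceil+\lceil r_{\max}/r_{\min}\rceil$, with minima taken over positive values.

## III. Complexity Analysis

We use two known NP-hard gap problems.

**Fact 1** ([12], [13]). *For every $\eta>0$ there are finite sets $\Lambda,\Sigma$ for which the following is NP-hard. The input is a biregular bipartite multigraph with sides $Z,Z'$ and a map $\pi_g:\Lambda\to\Sigma$ on each edge $g=(z,w)$. Decide whether some labeling $\ell$ satisfies $\pi_g(\ell(z))=\ell(w)$ on all edges, or every labeling does so on at most an $\eta$ fraction.*

We may also assume a *mixing property*: for every function $Z'\to[0,1]$, its average over the edges at a uniform $z$ has variance at most $\eta$. To obtain it, replace $Z$ by the set of $\lceil1/\eta\rceil$-tuples of its vertices. A tuple is labeled coordinatewise and inherits the edges of all its coordinates. Soundness is preserved, because fixing a position and all other coordinates turns a labeling of tuples into a labeling of $Z$.

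**Fact 2** ([14, Proposition 3.2], extending [13]). *For every $\zeta>0$ the following is NP-hard. Given an integer $k$ and a family $\mathcal F$ of subsets of $U$, decide whether $k$ sets cover $U$, or any $\beta k$ sets cover at most a fraction $1-e^{-\beta}+\zeta$, for all $\beta\ge0$.*

The cited statement bounds $\beta$ by an arbitrary constant. This suffices, since the condition is vacuous for $\beta\ge\ln(1/\zeta)$.

**Theorem 1.** *It is NP-hard to approximate (1) with ratio 0.57, even if (2) holds and $\kappa_l\equiv1$.*

*Proof.* Reduce one SAT formula to both problems, with a small constant $\eta$ and $\zeta=\eta/|\Lambda|$. Below, the independent choices per label follow the partition systems of [13], and the decoding is the usual one for long codes [15].

*Construction:* Let $d$ be the degree of the vertices in $Z'$. Create a *server* $(g,\chi,i)$ for each edge $g=(z,w)$, each $\chi\in\{0,1,2\}^\Sigma$, and each $i\in\{1,\dots,k\}$. It is a cloud with storage $dk$ and no demand, and we say that it *sits at* $w$. The $k$ servers sharing $(g,\chi)$ form a *row*.

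For each edge $g$, label $\alpha\in\Lambda$, and set $F\in\mathcal F$, create a *small* service $(g,\alpha,F)$ of size 1 and cost 1. For each $\alpha$ and $F$, create a *large* service $(\alpha,F)$ of size $dk$ and cost 0. The budget is $dk/3$ times the number of servers.

A *test* is an outcome of the following uniform choices.

1. Choose $z\in Z$.
2. Independently for *positions* $i=1,2,3$, choose an edge $g_i=(z,w_i)$ and a server $\sigma_i$ sitting at $w_i$. Let $\chi_i$ be its second coordinate. Position $i$ *claims* $\alpha$ if $\chi_i(\pi_{g_i}(\alpha))=0$.
3. Independently for each $\alpha\in\Lambda$, choose $u_\alpha\in U$ and a row $(g,\chi)$ such that $g$ is incident to $z$ and $\chi(\pi_g(\alpha))\ne0$.

There are polynomially many tests, all equally likely. Each is a cloud $n$ with $R_n=0$, $K_n=1$, and $\lambda_{ln}\equiv1$. Its only permissions are the following, for each $\alpha$ and each $F\ni u_\alpha$:

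- If $i$ is the first position claiming $\alpha$, then $\sigma_i$ may serve $(g_i,\alpha,F)$.
- If no position claims $\alpha$, then each server in the row chosen for $\alpha$ may serve $(\alpha,F)$.

Set $\kappa_l=\omega_l=1$ and make computation ample. The objective then counts the tests that have a permitted replica.

*Claim:* If the formula is satisfiable, all tests can be served. Otherwise at most a fraction $0.5697+O(\eta^{1/4})$ can be served. All implied constants are absolute.

*Proof of the claim:* Let $\ell$ satisfy all edges and let $F_1,\dots,F_k$ cover $U$. Consider a server $(g,\chi,i)$ with $g=(z,w)$. If $\chi(\ell(w))=0$, give it the $dk$ services $(g',\ell(z'),F_j)$ with $g'=(z',w)$ and $j\le k$. Otherwise give it $(\ell(z),F_i)$. This costs exactly $B$, and every test is served through $\alpha=\ell(z)$.

Now let the formula be unsatisfiable, and fix a feasible placement. Call a server *open* if it holds no large replica. Only open servers hold small replicas. Let $t$ be the fraction of open servers, and let $o_i$ indicate that $\sigma_i$ is open.

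For a test, let $kI_\alpha$ be the number of placed replicas that would be permitted through $\alpha$ if the requirement $u_\alpha\in F$ were dropped. Put $I=\sum_\alpha I_\alpha$. By Fact 2, the probability over the $u_\alpha$ that the test is unserved is at least

$$\textstyle\prod_\alpha(e^{-I_\alpha}-\zeta)^+\ge e^{-I}-\eta.\tag{3}$$

We next show that being open is nearly independent of claiming a label. Let $\varphi_w(\chi)$ be the open fraction of the servers sitting at $w$ with coordinate $\chi$. For $b\in\Sigma$, put
$$\hat\varphi_w(b)=\mathbb E_\chi\big[\varphi_w(\chi)(\mathbb 1[\chi(b)=0]-1/3)\big].$$
Bessel's inequality gives $\sum_b\hat\varphi_w(b)^2\le1$. Given $z$, the covariance of $o_i$ with the event that $i$ claims $\alpha$ is $\mathbb E_{g=(z,w)}\hat\varphi_w(\pi_g(\alpha))$. Let $\beta_z$ be its largest absolute value over $\alpha$.

Label $z$ by a maximizer, and label $w$ by $b$ with probability at least $\hat\varphi_w(b)^2$. In expectation this satisfies a fraction at least $\mathbb E\beta_z^2$ of the edges, so $\mathbb E\beta_z^2\le\eta$. Call $z$ *good* if $\beta_z+|\Pr[o_1=1\mid z]-t|\le\eta^{1/4}$. By mixing and Markov's inequality, $z$ is good with probability at least $1-2\eta^{1/4}$. Given a good $z$ and any $\alpha$, the three open indicators and the three claim indicators are within total variation $O(\eta^{1/4})$ of independent variables with means $t$ and $1/3$.

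Fix a pattern $o\in\{0,1\}^3$ with $p_o=t^{|o|}(1-t)^{3-|o|}>0$. Let $\mathcal E_o$ be the event that $z$ is good and this pattern occurs. Then $\Pr[\mathcal E_o]\ge p_o-O(\eta^{1/4})$. We bound the contributions to $\mathbb E[I\,\mathbb 1_{\mathcal E_o}]$.

- *Small replicas.* By the budget, $\sigma_i$ holds on average at most $k/3$ replicas of the form $(g_i,\cdot,\cdot)$. Such a replica counts only if the other two positions match $o$ and no earlier position claims its label. Position $i$ thus contributes at most $p_oo_ix_i/t+O(\eta^{1/4})$, where $x_i=\frac13(\frac23)^{i-1}$.
- *Large replicas.* Given a good $z$, the pattern is $o$ and $\alpha$ is unclaimed with probability $\frac8{27}p_o+O(\eta^{1/4})$. The row for $\alpha$ is chosen independently, from two thirds of the rows whose edge meets $z$. Each server holds at most one large replica. Summing over $\alpha$ and averaging over $z$ gives at most $\frac8{27}\cdot\frac32(1-t)p_o+O(\eta^{1/4})$.

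Hence $\mathbb E[I\,\mathbb 1_{\mathcal E_o}]\le p_oJ_o+O(\eta^{1/4})$, where $J_o=\frac49(1-t)+\sum_{i:o_i=1}x_i/t$. Applying $e^{-I}\ge e^{-J_o}(1+J_o-I)$ on each $\mathcal E_o$ yields

$$\mathbb Ee^{-I}\ge e^{-4(1-t)/9}P(t)-O(\eta^{1/4}),\qquad P(t)=\prod_{i=1}^3\big(1-t+te^{-x_i/t}\big),$$

with $P(0)=1$. The factors of $P$ are positive, nonincreasing, and convex, so $P$ is convex. Its tangents at $0.2$, $0.4$, and $0.5$ give the following bounds.

| Interval | Lower bound on $P(t)$ | Bound times $e^{-4(1-t)/9}$ at the endpoints, rounded down |
|---|---|---|
| $[0,0.25]$ | $0.7968-0.7370t$ | 0.5108, 0.4389 |
| $[0.25,0.45]$ | $0.6644-0.2552t$ | 0.4303, 0.4303 |
| $[0.45,1]$ | $0.6285-0.1744t$ | 0.4307, 0.4541 |

Each product is log-concave, so its minimum is at an endpoint. Together with (3), this proves the claim. Taking $\eta$ small proves the theorem. □

*Remark:* Randomized algorithms with expected ratio 0.57 are likewise excluded unless NP = RP.

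## IV. Algorithms

Throughout this section, (2) holds and

$$\varepsilon=10^{-6},\quad\delta=\varepsilon^5,\quad k=\varepsilon^{-6},\quad\gamma=0.8113,\quad q=1-\gamma=0.1887.$$

### A. Optimal Request Scheduling

For a fixed placement, scheduling is an LP. Under (2) it has a closed form. Say that $l$ is *available* at $n$ under $S$ if $a_{lnm}=1$ for some $(l,m)\in S$.

**Lemma 1.** *One can write $\Omega=\sum_jw_jf_j$ with at most $|L||N|$ terms, where $0\le w_j\le|L|\,\mathrm{OPT}$ and*
$$f_j(S)=\min\Big\{1,\sum_{l\text{ available at }n_j}s_{jl}\Big\}$$
*for some $n_j\in N$ and $s_{jl}\ge0$. Each $f_j$ is monotone and submodular.*

*Proof.* Number the services so that $\kappa_1\le\kappa_2\le\cdots$. It is optimal for cloud $n$ to admit its available services in this order. The first $i$ services then receive bandwidth
$$b_{ni}=\min\Big\{K_n,\sum_{\text{available }l\le i}\kappa_l\lambda_{ln}\Big\}.$$
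The served rate is $\sum_i(1/\kappa_i-1/\kappa_{i+1})b_{ni}$, with $1/\kappa_{|L|+1}=0$. In each term, lower the cap to the largest attainable value, discard the term if that value is zero, and normalize. Each $f_j$ is a truncated coverage function, hence monotone and submodular. It reaches 1 on at most $|L|$ individually feasible replicas, so subadditivity bounds $w_j$. □

### B. Approximation Algorithm for Service Placement

The algorithm enumerates a few important replicas, computes fractional *plans*, and rounds them.

#### 1) Enumeration

This step adapts the enumeration technique of [10]. Given a schedule, the *credit* of a replica is the rate that it serves. Deleting replicas lowers the served rate by at most their credit.

Start from an optimal solution. Let $G$ be its $k$ replicas of highest credit (all of them if there are fewer), and put $B'=B-c(G)$. Delete the other replicas that cost more than $\delta B'$. There are fewer than $1/\delta$ of them, each with credit at most $\mathrm{OPT}/k$, so the loss is at most $\varepsilon\,\mathrm{OPT}$.

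At cloud $m$, let $G_m$ be the part of $G$, and let $A_m$ be the $k$ remaining replicas of highest credit. Delete the others whose size exceeds $\delta(R_m-r(G_m)-r(A_m))$. By the same count, this loses at most an $\varepsilon$ fraction of the credit at $m$.

Let $O$ be the set of survivors outside $G$. Then

$$\Omega(G\cup O)\ge(1-2\varepsilon)\mathrm{OPT},\qquad c(O)\le B'.\tag{4}$$

Let $M$ be the set of clouds at which $O$ costs more than $\delta B'$, so $|M|<1/\delta$. There are polynomially many candidates for $(G,M,(A_m)_{m\in M})$. We try them all and analyze the correct one.

**Lemma 2.** *Let $S\supseteq G$ be a random placement that respects storage. Suppose its replicas outside $G$ each cost at most $\delta B'$, and their total cost $C$ satisfies $\mathbb E(C-B')^+\le2\sqrt\delta B'$. Then $S$ can be pruned to a feasible placement at an expected loss of at most $\varepsilon\,\mathrm{OPT}$. This does not require (2).*

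*Proof.* If $C\le B'$, do nothing. Otherwise compute an optimal schedule, and sort the replicas outside $G$ by decreasing credit per cost. Keep $G$ and the longest prefix that fits in $B'$. This prefix costs at least $(1-\delta)B'$, so the result $S'$ has $\Omega(S')\ge(1-\delta)B'\,\Omega(S)/C$. Since $\Omega(S')\le\mathrm{OPT}$, the loss is at most $(C/((1-\delta)B')-1)\mathrm{OPT}$. The expected loss is therefore at most $(\delta+2\sqrt\delta)\mathrm{OPT}/(1-\delta)\le\varepsilon\,\mathrm{OPT}$. □

#### 2) Computing plans

Call service $l$ *heavy* for term $j$ if $s_{jl}>\varepsilon^2$, and *light* otherwise.

**Definition 1.** *A plan for cloud $m$ consists of the following.*

- *A set $A\subseteq L$ of at most $k$ anchors, leaving room $\rho=R_m-r(G_m)-r(A)\ge0$. If $m\in M$, then $A=A_m$.*
- *A vector $x\in[0,1]^L$ with $\sum_lr_lx_l\le\rho$, supported on services outside $A$ of size at most $\delta\rho$.*
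- *For each term $j$, the law of a random set $Y\subseteq L$ with $\Pr[l\in Y]\le x_l$. This law is a mixture of components. Each component includes a fixed set of at most $\varepsilon^{-2}$ heavy services and selects light services independently.*

*Every service in $A$ or in the support of $x$ must have $c_{lm}\le\delta B'$. The cost of the plan is $c(A)+\sum_lc_{lm}x_l$. If $m\notin M$, this cost must be at most $\delta B'$.*

Different terms may use different laws. The laws serve only to measure the value of a plan, and the rounding will use just $A$ and $x$.

We run a Poisson form of continuous greedy [8] for $T=|N|/\varepsilon$ rounds. We maintain the distribution of a random *reference set* $X_j\subseteq L\times N$ for each term, initially empty.

Given $X_j$ and a component of a plan at $m$, let $\sigma$ be the total $s_{jl}$-weight newly made available at $n_j$ by adding $(A\cup Y)\times\{m\}$ to $G\cup X_j$. Put
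$$\Gamma=\min\big\{(1-\varepsilon-f_j(G\cup X_j))^+,\ \mathbb E_Y\sigma\big\}.$$
The *score* of the plan is $\sum_jw_j\mathbb E\Gamma$, with expectation over $X_j$ and the component.

In each round, choose a distribution over plans for every cloud. Maximize the total expected score, up to an error of $2\varepsilon\,\mathrm{OPT}$, subject to total expected cost at most $B'$. Then, for each $m$, add to $X_j$ a Poisson$(\gamma/T)$ number of independent sets $(A\cup Y)\times\{m\}$, drawn from the chosen distribution using the laws for term $j$.

**Lemma 3.** *This procedure can be implemented in polynomial time so that, with probability at least $1-\varepsilon$, the final distributions satisfy*
$$\textstyle\sum_jw_j\mathbb Ef_j(G\cup X_j)\ge(1-7\varepsilon)(1-e^{-\gamma})\mathrm{OPT}.$$

*Proof.* Plans at $m$ with the same anchors can be merged by averaging. Components with the same heavy set can also be merged without lowering the score, since $\Gamma$ is concave in the selection probabilities. Only polynomially many plans and components remain.

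Take as variables the probabilities of the plans and components, and their vectors multiplied by these probabilities. All constraints become linear. For fixed sets $X_j$, the objective is a nonnegative combination of minima of two linear functions, so maximizing its average over samples is an LP. Its range and Lipschitz constant are at most OPT times a polynomial, by Lemma 1. Hoeffding's inequality and a union bound over a net show that polynomially many samples give uniform error $\varepsilon\,\mathrm{OPT}$, except with probability $\varepsilon/T$.

Next, the true expected gain of a component is at least $(1-\varepsilon)\Gamma$. That gain is $\mathbb E\min\{c,\sigma\}$, where $c=1-f_j(G\cup X_j)$. Suppose $\Gamma>0$. Only light services are random, so $\operatorname{Var}\sigma\le\varepsilon^2\mathbb E\sigma$. Thus $\sigma'=\Gamma\sigma/\mathbb E\sigma\le\sigma$ has mean $\Gamma\le c-\varepsilon$ and variance at most $\varepsilon^2\Gamma$. Using $(s-\varepsilon)^+\le s^2/(4\varepsilon)$, we obtain
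$$\mathbb E\min\{c,\sigma\}\ge\Gamma-\mathbb E(\sigma'-\Gamma-\varepsilon)^+\ge(1-\varepsilon)\Gamma.$$

Let $V_i$ be the value $\sum_jw_j\mathbb Ef_j(G\cup X_j)$ after $i$ rounds. The set $O$ gives a feasible choice in every round, with anchors $A_m$ and with $x$ indicating the other survivors at $m$. For term $j$, define deterministic sets $Y$ from these non-anchor replicas. Keep all light ones, and keep one permitted replica for each heavy service that they make available, stopping after $\varepsilon^{-2}$ such services in total. This preserves $f_j(G\cup O)$.

For deterministic sets, $\Gamma$ is the marginal value of the submodular function $\min\{f_j,1-\varepsilon\}$. The total score of this choice is therefore at least $(1-\varepsilon)\Omega(G\cup O)-V_i$. By (4), the chosen score is at least $(1-5\varepsilon)\mathrm{OPT}-V_i$.

Count only the event that exactly one new set is added to $X_j$ in the round. Since $e^{-\gamma|N|/T}\ge1-\varepsilon$,
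$$V_{i+1}-V_i\ge\frac\gamma T(1-2\varepsilon)\big((1-5\varepsilon)\mathrm{OPT}-V_i\big).$$
Hence $V_T\ge(1-e^{-\gamma(1-2\varepsilon)})(1-5\varepsilon)\mathrm{OPT}$, which implies the lemma. □

#### 3) Mixing coefficients

Selecting independently from a single plan may retain only a $1-1/e$ fraction of its value. We will instead combine the anchors of one plan with small replicas of many plans. Stopping at $\gamma<1$ also leaves probability $q$ for an outcome with no anchors.

The mixing coefficients are built from three functions on $[0,\gamma]$:

$$\theta(v)=\min\{0.456+v,\,-\ln(q+v)\},$$
$$\xi(v)=\frac{(0.5878-2v)^+}{q},\qquad\psi(v)=\frac{(e^{-0.456}-(q+v)e^v)^+}{q}.$$

**Lemma 4.** *We have $\psi\le0.85\,\xi$. Moreover, every measurable $\phi:[0,\gamma]\to[0,1]$ satisfies*
$$\textstyle\int\phi\psi\le1-\exp(-\int\phi\xi).\tag{5}$$

*Proof.* Let $\psi_0$ be $\psi$ without the positive part. It is concave and decreasing. Its tangent at $0.2$ gives $q\psi_0(v)\le0.4983-1.696v\le0.85q\xi(v)$ on $[0,0.2939]$. Both $\psi$ and $\xi$ vanish beyond $0.2939$, so the first statement holds.

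On $[0,0.2939)$, the ratio $\psi_0/\xi$ is quasi-concave, being a concave function over a positive linear one. Its values at $0$, $0.2$, and $0.25$ are $0.757\ldots$, $0.846\ldots$, and $0.803\ldots$. Hence $\psi/\xi\ge0.75$ on $[0,0.25]$, and $\psi/\xi$ is nonincreasing on $[0.25,0.2939)$.

By Jensen's inequality over the level sets of $\phi$, it suffices to prove (5) for the indicator of a set $D\subseteq[0,0.2939]$. Suppose $D$ violates (5). Then $\int_D\xi>0.33$, since $0.85s\le1-e^{-s}$ on $[0,0.33]$. As $e^{-0.33}<0.75$, adding $[0,0.25]$ to $D$ preserves the violation. So does shifting the rest of $D$ to the left while keeping $\int_D\xi$ fixed. We may thus take $D=[0,w]$ with $w\in[0.25,0.2939]$.

Let $\Phi(w)$ be the right side of (5) minus the left. It is nondecreasing once $\psi$ vanishes. While $\psi_0\ge0$, a range that includes $0.274$,
$$\Phi(w)=1-e^{-(0.5878w-w^2)/q}-\frac{we^{-0.456}+(\gamma-w)e^w-\gamma}{q}.$$
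On this range, for $w\ge0.25$,
$$q\Phi''(w)=(1+q+w)e^w-(2+q\xi(w)^2)e^{-\int_0^w\xi}\ge1.84-2.05\cdot0.64>0.$$
Direct evaluation gives $\Phi(0.274)=0.000146\ldots$ and $|\Phi'(0.274)|<0.0002$. By convexity, $\Phi(w)\ge0.00014-0.0002\cdot0.025>0$, a contradiction. □

For $u\in(0,\gamma]$, put $\Delta=(u-0.54)^+\le0.2713$. Define the disjoint intervals $I=[0,0.38]$ and $H=(0.54-\Delta/2,\,u]$. The latter has length $1.5\Delta$ and is empty if $\Delta=0$. For $v\le u$, set

$$\theta_u(v)=\begin{cases}\theta(v)-\Delta,&v\in I,\\ \min\{\theta(v),1-u\},&v\in H,\\ \theta(v),&\text{otherwise,}\end{cases}$$
$$b_u(v,\tau)=\mathbb 1[v<\tau,\ \tau\in H,\ v\in I\cup H],\qquad d_u(v)=1+\xi(v)-\frac{\Delta}{2q}\mathbb 1[v\in I].$$

All three are nonnegative. For $0\le d\le1+\xi(v)$, define
$$Q(v,d)=q\min\{d,1\}+qe^{-v}\psi(v)\frac{(d-1)^+}{\xi(v)},$$
with $0/0=0$. By Lemma 4, $Q$ is concave in $d$, with slope $q$ below 1 and slope at most $0.85q$ above 1.

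The next three inequalities will control storage, cost, and value, respectively.

**Lemma 5.** *For all $0<v,\tau\le u\le\gamma$,*

$$\theta_u(\tau)+(u-\tau)+\int_0^\tau b_u(v,\tau)\,dv\le1\quad\text{and}\quad\int_0^ud_u\le1,\tag{6a}$$
$$\theta_u(v)+v+\int_v^ub_u(v,\tau)\,d\tau+qd_u(v)\le1/\gamma,\tag{6b}$$
$$1-e^{-\theta_u(v)}+v+\int_v^ub_u(v,\tau)(q+\tau)\,d\tau+Q(v,d_u(v))\ge1.\tag{6c}$$

*Proof.* *(6a).* The first expression is at most $0.456+0.54$ for $\tau\in I$, and at most $(1-u)+u$ for $\tau\in H$. For other $\tau$, put $t=q+\tau\ge0.5687$. The expression is then at most $1-t-\ln t\le1$. Finally, $\int\xi<0.458$ and $0.38>2q$, so $\int_0^ud_u\le u+0.458-\Delta<1$.

*(6b).* First let $\Delta=0$. For $v\le0.2939$, the left side is at most $0.456+q+0.5878=1.2325<1/\gamma$. For larger $v$, it is at most $t-\ln t<1.22$, where $t=q+v\in[0.4826,1]$.

For $\Delta>0$, the same expression changes on $I$ by $-\Delta+1.5\Delta-0.5\Delta=0$. On $H$, the left side is at most $(1-u)+u+q<1/\gamma$. Elsewhere it is unchanged.

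*(6c).* The definitions give
$$1-e^{-\theta(v)}+v+Q(v,1+\xi(v))=1.$$
This settles $v\notin I\cup H$, and also $v\in H$ with $\theta_u(v)=\theta(v)$.

For $v\in I$, compare with this identity. The integral adds
$$1.5\Delta(0.7287+\Delta/4)\ge1.093\Delta+0.375\Delta^2.$$
Lowering $\theta$ loses $e^{-\theta(v)}(e^\Delta-1)\le e^{-\theta(v)}(\Delta+0.55\Delta^2)$. There are two cases.

- If $v\le0.1$, then $e^{-\theta(v)}\le0.634$. Also $\xi(v)>2>\Delta/(2q)$, so $Q$ loses at most $0.425\Delta$.
- If $v>0.1$, then $e^{-\theta(v)}\le0.574$, and $Q$ loses at most $0.5\Delta$.

In both cases the gain covers the losses.

For $v\in H$ with $\theta_u(v)=1-u$, put $t=q+v\in[0.59,1]$. The left side minus 1 equals
$$(t-t^2/2)+\big((q+u)^2/2-e^{u-1}\big).$$
The first bracket exceeds $0.41$. The second is increasing on $[0.54,\gamma]$ and exceeds $-0.37$ at $0.54$. □

#### 4) Rounding

Fix a cloud $m$. Arrange its plans from all rounds along $(0,\gamma]$ in order of nonincreasing room. Each occupies a half-open interval whose length is $\gamma/T$ times its probability. Write $A_v$, $x_v$, and $\rho(v)$ for the plan at $v$.

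Decompose the step function as $\rho(v)=\sum_{u\ge v}\nu_u$, where $u$ ranges over the right endpoints and $\nu_u\ge0$. Define
$$\bar\theta(v)=\frac1{\rho(v)}\sum_{u\ge v}\nu_u\theta_u(v),$$
and define $\bar b(v,\tau)$ and $\bar d(v)$ with the same weights $\nu_u/\rho(v)$. If $\rho(v)=0$, put all weight on $u=\gamma$.

Let $\tilde b(v,\tau)=\bar b(v,\tau)\,\mathbb 1[\rho(\tau)\ge\varepsilon\rho(v)]$. Since $b_u(v,\tau)=0$ for $u<\tau$, we have $\rho(v)\bar b(v,\tau)\le\rho(\tau)$, and hence $\tilde b\ge\bar b-\varepsilon$.

We now choose anchors $A^*$, room $\rho^*$, and a vector $z\in\mathbb R_{\ge0}^L$. If $m\in M$, take $A_m$, its room, and $z=\int_0^\gamma x_v\,dv$. Otherwise draw $\tau$ uniformly from $(0,1]$.

- If $\tau\le\gamma$, take $A^*=A_\tau$, $\rho^*=\rho(\tau)$, and
$$z=\bar\theta(\tau)x_\tau+\int_\tau^\gamma x_v\,dv+\int_0^\tau\tilde b(v,\tau)x_v\,dv.$$
- If $\tau>\gamma$, take $A^*=\emptyset$, $\rho^*=\max_v\rho(v)$, and $z=\int_0^\gamma\bar d(v)x_v\,dv$.

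Let $\mathcal P(z)$ denote a random set containing each $l$ independently with probability $1-e^{-z_l}$. Draw $D=\mathcal P((1-\varepsilon)z)$. The output at $m$ is $S_m=A^*\cup D$ if $r(D)\le\rho^*$, and $S_m=A^*$ otherwise. Thus $G_m\cup S_m$ always fits in storage.

**Lemma 6.** *Let $X_{jm}\subseteq L$ be the part of $X_j$ at cloud $m$. For every term $j$ and every monotone submodular $h:2^L\to\mathbb R$ with $h(\emptyset)=0$,*
$$\mathbb Eh(S_m)\ge(1-3\varepsilon)\,\mathbb Eh(X_{jm}).$$

*Proof.* *Step 1: two properties of $\mathcal P$.* If each element of a set $Y$ is kept independently with probability $\pi$, the expected value of a submodular function $h'$ is at least $(1-\pi)h'(\emptyset)+\pi h'(Y)$ [16]. This has two consequences for monotone submodular $h'\ge0$.

(i) $\mathbb Eh'(\mathcal P((1-\varepsilon)z))\ge(1-\varepsilon)\mathbb Eh'(\mathcal P(z))$, because $1-e^{-(1-\varepsilon)s}\ge(1-\varepsilon)(1-e^{-s})$.

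(ii) Suppose that sets arrive in a finite Poisson process, and the expected number containing $l$ is at most $z_l$. Then their union has expected value at most $\mathbb Eh'(\mathcal P(z))$. Indeed, take each possible set in turn and replace its arrivals by independent arrivals of its elements at the same rate. No replacement lowers the expectation.

*Step 2: overflow.* Multiplying (6a) by $\nu_u$ and summing gives $\sum_lr_lz_l\le\rho^*$. For $m\in M$, this is immediate. By the definition of $\tilde b$, each $l$ with $z_l>0$ has $r_l\le\varepsilon^4\rho^*$. Chebyshev's inequality gives, for such $l$,
$$\Pr[r(D\setminus\{l\})>\rho^*-r_l]\le\varepsilon^4/(\varepsilon-\varepsilon^4)^2\le\varepsilon.$$
(The probability is zero if $\rho^*=0$.)

Condition on $(A^*,\rho^*,z)$ and put $h'=h(\cdot\mid A^*)$. Then
$$\mathbb Eh'(S_m)=\sum_l\Pr[l\in D]\;\mathbb E\Big[h'\big(\{l\}\mid D\cap\{1,\dots,l-1\}\big)\,\mathbb 1[r(D\setminus\{l\})\le\rho^*-r_l]\Big].$$
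Both factors inside the expectation are nonincreasing in $D$. As in [17], they are positively correlated by Harris's inequality, so $\mathbb Eh'(S_m)\ge(1-\varepsilon)\mathbb Eh'(D)$. By (i), it remains to prove

$$\mathbb Eh(A^*\cup\mathcal P(z))\ge(1-\varepsilon)\mathbb Eh(X_{jm}).\tag{7}$$

For $m\in M$, this follows from (ii). Assume $m\notin M$.

*Step 3: the reference value.* Let $\Pi$ be a unit-rate Poisson process on $(0,\gamma]$. Mark each point $v$ with an independent set $Y_v$ drawn from the law of plan $v$ for term $j$. Then $X_{jm}$ is distributed as $\bigcup_{v\in\Pi}(A_v\cup Y_v)$.

Let $U_v$ be the union of the marks at points greater than $v$. With $Y_v$ drawn independently of the marked process, put
$$\mu(v)=\mathbb Eh(Y_v\mid U_v),\qquad\alpha(v)=\mathbb Eh(A_v\mid Y_v\cup U_0).$$
Telescoping and submodularity give
$$h(X_{jm})\le\sum_{v\in\Pi}\big(h(Y_v\mid U_v)+h(A_v\mid U_0)\big).$$
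Given a point at $v$, the rest of a Poisson process has its original law (the Mecke formula). Therefore

$$\mathbb Eh(X_{jm})\le\int_0^\gamma(\mu(v)+\alpha(v))\,dv.\tag{8}$$

*Step 4: an outcome $\tau\le\gamma$.* By (ii) and monotonicity, we may replace $\mathcal P(z)$ by the union of:

- all marks of $\Pi$ after $\tau$;
- an independent set $Y_\tau$, included with probability $1-e^{-\bar\theta(\tau)}$;
- each mark of $\Pi$ at $v<\tau$, included independently with probability $\tilde b(v,\tau)$.

This union lies in $Y_\tau\cup U_0$, so adding the anchors last gains at least $\alpha(\tau)$ in expectation. Add the other sets from right to left. For $v<\tau$, count the gain only if $Y_\tau$ was omitted. That event has probability $e^{-\bar\theta(\tau)}\ge q+\tau$, and on it the sets already added lie in $U_v$. The expected value is thus at least

$$\alpha(\tau)+\int_\tau^\gamma\mu+(1-e^{-\bar\theta(\tau)})\mu(\tau)+(q+\tau)\int_0^\tau\tilde b(v,\tau)\mu(v)\,dv.\tag{9}$$

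*Step 5: an outcome $\tau>\gamma$.* By (ii), replace $\mathcal P(z)$ by the marks of two independent Poisson processes. The *base* process is $\Pi$ thinned to rate $\min\{\bar d,1\}$. The *extra* process has rate $(\bar d-1)^+=\phi\xi$ for some $0\le\phi\le1$.

Adding the base marks from right to left gives expected value at least $\int\min\{\bar d,1\}\mu$. Now choose the extra point $v$, if any, that maximizes $e^{-v}\mu(v)$. With probability at least $e^{-v}$, no base point precedes $v$. This event is independent of the process after $v$, so adding the mark of $v$ gains at least $e^{-v}\mu(v)$ in expectation.

Let $D_s=\{v:e^{-v}\mu(v)>s\}$. By Lemma 4, the expected maximum is
$$\int_0^\infty\Big(1-e^{-\int_{D_s}\phi\xi}\Big)ds\ge\int_0^\infty\int_{D_s}\phi\psi\,dv\,ds=\int_0^\gamma\phi(v)\psi(v)e^{-v}\mu(v)\,dv.$$
This outcome has probability $q$, so it contributes at least $\int Q(v,\bar d(v))\mu(v)\,dv$.

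*Step 6: summation.* Integrate (9) over $\tau\le\gamma$ and add Step 5. The coefficient of $\alpha(v)$ is 1. The coefficient of $\mu(v)$ is
$$1-e^{-\bar\theta(v)}+v+\int_v^\gamma\tilde b(v,\tau)(q+\tau)\,d\tau+Q(v,\bar d(v)).$$
This is at least $1-\varepsilon$ by (6c), concavity, and $\tilde b\ge\bar b-\varepsilon$. Comparing with (8) proves (7). □

**Algorithm 1: Service Placement by Mixing Plans**

*Input:* An instance of (1) satisfying (2).
*Output:* A feasible placement and schedule.

1. For each candidate $(G,M,(A_m)_{m\in M})$ for which $G$ and the planning LP are feasible:
   - compute plans as in Lemma 3;
   - round the clouds independently, obtaining $S=G\cup\bigcup_m(S_m\times\{m\})$;
   - prune $S$ as in Lemma 2.
2. Return the best placement found, with an optimal schedule.

**Theorem 2.** *If (2) holds, Algorithm 1 runs in polynomial time and returns a feasible solution of (1) with expected value at least $0.5557\,\mathrm{OPT}$.*

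*Proof.* Consider the correct candidate and fix its plans.

We first bound the cost. Let $C_m$ be the cost of $A^*\cup D$ at $m$. By (6b), $\mathbb Ez\le\gamma^{-1}\int x_v\,dv$ coordinatewise. The expected anchor cost is at most $\gamma^{-1}\int c(A_v)\,dv$. Both bounds also hold for $m\in M$. The plan costs integrate to at most $\gamma B'$ over all clouds, so $\sum_m\mathbb EC_m\le B'$.

Given $(A^*,z)$, the variance of $C_m$ is at most $\delta B'$ times its mean. For $m\in M$, the pair $(A^*,z)$ is deterministic. For $m\notin M$, the conditional mean is at most $2\delta B'$, because each plan costs at most $\delta B'$, $\bar\theta\le1$, and $\int\bar d\le2$. In both cases $\operatorname{Var}C_m\le3\delta B'\,\mathbb EC_m$. Independence gives
$$\textstyle\mathbb E\big(\sum_mC_m-B'\big)^+\le\sqrt{3\delta}\,B',$$
so Lemma 2 applies.

For the value, fix $j$ and replace $X_{j1},X_{j2},\dots$ by $S_1,S_2,\dots$ one cloud at a time, viewing each set as replicas at its cloud. Apply Lemma 6 to the marginal value of $f_j$ given $G$ and the other clouds. By submodularity, the replacement at $m$ loses at most
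$$3\varepsilon\,\mathbb Ef_j\Big(X_{jm}\ \Big|\ G\cup\bigcup_{m'>m}X_{jm'}\Big).$$
These losses telescope to at most $3\varepsilon\,\mathbb Ef_j(G\cup X_j)$.

Sum over $j$ and apply Lemmas 2 and 3. The expected output is at least
$$\big((1-\varepsilon)(1-7\varepsilon)(1-3\varepsilon)(1-e^{-\gamma})-\varepsilon\big)\mathrm{OPT}\ge(1-e^{-\gamma}-12\varepsilon)\mathrm{OPT}.$$
Since $1-e^{-0.8113}=0.555719\ldots$, the ratio follows. The running time is treated next. □

### C. Complexity

There are $(|L||N|+1)^{O(k/\delta)}$ candidates. Each requires $|N|/\varepsilon$ LPs, whose size is polynomial because anchor sets and heavy sets have constant cardinality. The rounding probabilities involve only explicit elementary functions and integrals of piecewise linear ones. They can be computed to inverse-polynomial accuracy, with the error absorbed by the slack above 0.5557. The degree of the resulting polynomial is far too large for practical use.

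## V. Extension to Computation Contention

Without (2), replicas compete for computation and Lemma 1 no longer applies. We restore submodularity by assigning computation in advance. An *item* $(l,m,w)$ is a replica of $l$ at $m$ with a private computation quota $w$. For a set $S$ of items, let $f(S)$ be the largest served rate when the quotas replace the computation constraints.

**Lemma 7.** *The function $f$ is monotone and submodular.*

*Proof.* Measure flow in units of bandwidth. Build a network with:

- an arc of capacity $\kappa_lw/\omega_l$ from the source to each item $(l,m,w)$;
- an uncapacitated arc from that item to each pair $(l,n)$ with $a_{lnm}=1$;
- an arc of capacity $\kappa_l\lambda_{ln}$ from $(l,n)$ to $n$;
- an arc of capacity $K_n$ from $n$ to the sink.

The feasible flow vectors on the source arcs form a polymatroid. Its rank $g(S)$ is the maximum flow through the items in $S$, which is monotone and submodular [19]. A unit of flow for service $l$ is worth $1/\kappa_l$. Linear objectives over a polymatroid are maximized greedily, so with the numbering of Lemma 1,
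$$f(S)=\sum_i(1/\kappa_i-1/\kappa_{i+1})\,g(\{(l,m,w)\in S:l\le i\}).$$
All coefficients are nonnegative. □

We use the following known result. For fixed $\varepsilon>0$, a monotone submodular function can be maximized in randomized polynomial time with expected ratio $1-1/e-\varepsilon$ under a constant number of knapsack constraints [10], even with one additional matroid constraint [18].

**Theorem 3.** *For every fixed $\varepsilon>0$, problem (1) has randomized polynomial-time algorithms with the following expected ratios:*

1) *$1-1/e-\varepsilon$, if $\lfloor R_n/r_l\rfloor\le1$ for all $l,n$;*
2) *$1-e^{-(1-1/e)}-\varepsilon$ on all instances, where $1-e^{-(1-1/e)}>0.4685$.*

*Proof.* In the first case, each cloud fits at most one replica. Use the items $(l,m,W_m)$ with $r_l\le R_m$. The problem becomes maximizing $f$ under a partition matroid and the budget, so [18] applies.

For the second case, we follow the scheme of [8], with $\varepsilon$ small, $1/\varepsilon$ an integer, and $\delta,k$ defined from $\varepsilon$ as before. Scale an optimal schedule by $1-\varepsilon$. Round the computation load of each replica at $m$ up to a multiple of $\varepsilon W_m/|L|$. These quotas fit in $W_m$, so polynomially many items suffice.

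Enumerate $G$, now with its quotas, and delete the other items costing more than $\delta B'$. As in Section IV-B, the remaining solution has value at least $(1-2\varepsilon)\mathrm{OPT}$. Round its cost outside $G$ at each cloud up to a multiple of $\delta B'/|N|$, and call this the cloud's *allowance*. The allowances total at most $(1+\delta)B'$. Enumerate the constantly many clouds with allowance above $\delta B'$, together with their allowances. Every other cloud may use any such multiple up to $\delta B'$. If $B'=0$, all allowances are zero.

Run $T=|N|/\varepsilon$ rounds with a single reference set $X$ of items. In each round, estimate $\mathbb Ef(\cdot\mid G\cup X)$ by sampling. Since $f$ is at most OPT times the number of items, polynomially many samples give error $\varepsilon\,\mathrm{OPT}/|N|$ on all sets, except with probability $\varepsilon/T$.

For every cloud and admissible allowance, apply [10] to this estimate under three knapsacks: residual storage, residual computation, and the allowance. By LP, choose for each cloud a distribution over the returned sets, maximizing total estimated value subject to total expected allowance $(1+\delta)B'$. Add a Poisson$(1/T)$ number of draws from each distribution to $X$.

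The allowances of the remaining optimal solution are feasible for this LP. Let $V_i$ be the expectation of $f(G\cup X)$ after $i$ rounds. As in Lemma 3, submodularity gives
$$V_{i+1}-V_i\ge\tfrac1T\big((1-1/e)(\mathrm{OPT}-V_i)-O(\varepsilon)\mathrm{OPT}\big).$$
Thus $V_T\ge(1-e^{-(1-1/e)}-O(\varepsilon))\mathrm{OPT}$.

Finally, each cloud independently draws one set from the average of its $T$ distributions. Its part of $X$ is a union of Poisson(1) such draws. Marginal values are subadditive, so replacing these unions by single draws, one cloud at a time, does not lower the expectation.

Storage and computation are respected, and items for the same replica can be merged. The total allowance has mean at most $(1+\delta)B'$ and variance at most $\delta(1+\delta)B'^2$. Lemma 2 therefore restores the budget. Rescaling $\varepsilon$ completes the proof. □

## VI. Conclusions and Future Work

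With ample computation, the best randomized polynomial-time ratio for joint service placement and request scheduling lies between 0.5557 and 0.57, unless NP = RP. The guarantee does not depend on sizes, costs, or communication demands. With arbitrary computation capacities, we obtained 0.468.

The exact thresholds remain open. It is also open whether plans can be mixed under computation contention, where anchors and small replicas compete for a second resource, and whether comparable ratios can be achieved in practical running time.
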